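\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}

\begin{document}

\begin{flushleft}
{\LARGE On a Short Construction of Bijective and Disentangling Encoders}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
This paper gives a short proof of the main theorem of \citet{Huang2022b}: when the input dimensionality is large enough, a ReLU encoder can map any finite multi-category data set bijectively onto a linearly separable one. Our encoder is a single two-layer formula that places each convex piece of the data on its own coordinate axis. The sum of the output coordinates identifies the data point, and a signed sum separates its category. As in the original result, the size of the encoder is governed by the convex pieces and not by the number of points. The embedding condition of that result is not needed, and the requirement on the input dimensionality becomes explicit. One more layer reduces the encoding space to two dimensions.

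\section{Introduction}
An encoder passes data through layers of decreasing width. If it keeps distinct data points distinct, the data can be reconstructed from their codes. If it makes the categories linearly separable, or \textsl{disentangles} them, the data can be classified by one linear unit per category.

The main theorem of \citet[theorem 8]{Huang2022b} says that the two properties can be had together. It concerns a finite, linearly inseparable, multi-category data set that lies in a low-dimensional subspace of $\R^m$ (the \textsl{embedding condition}), and provides a bijective and disentangling encoder once $m$ is large enough. Lemma 8 of that paper adds a quantitative point: the dimensionality of the encoding space is determined by the number of convex polytopes that enclose the categories, however many points they hold.

This paper will obtain both statements from the formula
\begin{equation}
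y_j=\sigma\Big(t-\sum_{A\in H_j}\sigma(h_A)\Big).
\label{eq:idea}
\end{equation}
Here $\sigma$ is the ReLU, the affine functions $h_A$ describe the faces of the $j$th polytope, and $t$ is an affine function with distinct small positive values on the data.

\subsection{Methodology and Earlier Work}
The original proof builds a deep network by recursive binary classification, transmits every branch of the data by affine transforms, lifts hyperplanes from the subspace to $\R^m$, and inserts redundant units that preserve the transforms. These steps are imported from lemma 6, corollary 7, proposition 6 and the proof of theorem 5 of \citet{Huang2022a}. We keep its idea that different convex pieces should activate different output units, and use none of those results.

Both ingredients of equation \ref{eq:idea} are known. With a constant in place of $t$, the argument of the outer ReLU is the test for membership in a polytope used by \citet[lemma 4]{An2017} and \citet{Lee2024}. These papers, and the earlier two-layer separation theorem of \citet{An2015}, are the closest work. A projection that is injective on the data is a standard device; it appears in \citet[theorem 1]{Zhang2017}, and is the ``discriminating hyperplane'' of \citet{Huang2022b}. Switching off a ReLU by a large negative input is folklore. The simplification here is to put the projection in the place of the constant, so that one evaluation of the network proves both properties.

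\subsection{Arrangements and Contributions}
Section 2 gives the definitions and the function $t$ (lemma 1), which already yields the bijective-map theorem of \citet{Huang2022b} (theorem 1).

Section 3 proves the main result (theorem 2) and compares the proof with two other routes. The whole argument is lemma 1 and theorem 2. It uses no cited result, no induction, no separation theorem for convex sets and no system of linear equations.

Section 4 is supplementary. It treats prescribed architectures (corollary 1), the use of the embedding condition (proposition 1), and the need for a large input dimensionality (proposition 2). Section 5 is a discussion.

\subsection{Several Notes}
\begin{itemize}
\item[1.] A data set $D\subset\R^m$ is finite and nonempty, and is partitioned into nonempty categories $C_1,\dots,C_K$.
\item[2.] A unit outputs $\sigma(s)=\max\{0,s\}$, where $s$ is an affine function of the outputs of the previous layer. The $j$th standard basis vector is $\be_j$.
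\item[3.] If a layer has more units than a construction mentions, the others are arbitrary and have zero outgoing weights.
\item[4.] As in the original proof, ``$m$ large enough'' refers to a threshold that depends on the labeled data within their subspace. Proposition 2 shows that this dependence is unavoidable.
\end{itemize}

\section{Bijective Maps}
\begin{dfn}
An encoder is a network on $\R^m$ with $d\ge1$ hidden layers followed by an encoding layer, whose numbers of units satisfy
\begin{equation}
m>n_1>\dots>n_d>n_{d+1}=n_e .
\label{eq:arch}
\end{equation}
We write $\E:\R^m\to\R^{n_e}$ for the map that it computes.
\end{dfn}

\begin{dfn}
An encoder is bijective on $D$ if $\E:D\to\E(D)$ is a bijection. It disentangles $D$ if, for every category $C$, some affine function on $\R^{n_e}$ is positive on $\E(C)$ and negative on $\E(D\setminus C)$.
\end{dfn}

\begin{lem}
For any data set $D$, there is a nonconstant affine function $t:\R^m\to\R$ whose values on $D$ are distinct and lie in $(0,1)$.
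\end{lem}
\begin{proof}
Choose $\bw\ne\boldsymbol{0}$ outside the finitely many hyperplanes $(\bx-\bx')^{\perp}$, where $\bx\ne\bx'$ are points of $D$. Take $t(\bx)=1/2+\varepsilon\bw^T\bx$ with $\varepsilon>0$ small.
\end{proof}

\begin{thm}
Every architecture of equation \ref{eq:arch}, with any $n_e\ge1$, has parameters that make it bijective on $D$.
\end{thm}
\begin{proof}
Let one unit of the first layer compute $\sigma(t)$, and let one unit of each later layer copy it. On $D$ all these units output $t$.
\end{proof}

\begin{rmk}
This is theorem 5 of \citet{Huang2022b}. The proof works for any positive widths, and also when there is no hidden layer.
\end{rmk}

\section{Disentangling by One Formula}
\subsection{Main Result}
\begin{dfn}
A polyhedral partition of $D$ is a partition into nonempty pieces $D_1,\dots,D_r$, each contained in one category, together with finite sets $H_1,\dots,H_r$ of open or closed half-spaces such that
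\[
D_j=\{\bx\in D:\ \bx\in A\text{ for all }A\in H_j\}.
\]
The number of distinct half-spaces is denoted by $F=|H_1\cup\dots\cup H_r|$.
\end{dfn}

\begin{thm}
Every data set $D\subset\R^m$ has a polyhedral partition, for instance one with $r=|D|$ and $F=2|D|$. Given any polyhedral partition, if
\begin{equation}
m\ge\max\{F,r\}+2,
\label{eq:threshold}
\end{equation}
then there is an encoder with one hidden layer and $n_e=r$ that is bijective on $D$ and disentangles $D$.
\end{thm}
\begin{proof}
Take $t$ from lemma 1. The half-spaces $\{t\le t(\bp)\}$ and $\{t\ge t(\bp)\}$ cut out the single point $\bp$ from $D$, which proves the first claim. Now fix any polyhedral partition.

\textbf{Part 1} (the encoder). For each of its half-spaces $A$, choose an affine function $h_A$ with
\[
h_A\le0\ \text{ on } D\cap A,\qquad h_A\ge1\ \text{ on } D\setminus A .
\]
Since $D$ is finite, it suffices to shift the defining function of $A$ slightly and multiply it by a large constant. Let the hidden layer have $n_1=\max\{F,r\}+1$ units, among them $\sigma(t)$ and all the $\sigma(h_A)$. Let the encoding layer consist of
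\begin{equation}
y_j=\sigma\Big(\sigma(t)-\sum_{A\in H_j}\sigma(h_A)\Big),\qquad j=1,\dots,r.
\label{eq:unit}
\end{equation}
This is an encoder, because $m>n_1>r$.

\textbf{Part 2} (the two properties). The sum in equation \ref{eq:unit} is $0$ on $D_j$ and at least $1$ on $D\setminus D_j$, while $0<t<1$ on $D$. Hence
\begin{equation}
\E(\bx)=t(\bx)\,\be_j\qquad\text{for }\bx\in D_j .
\label{eq:code}
\end{equation}
So $\sum_j y_j=t$ on $D$, and $\E$ is bijective on $D$. For any category $C$, the linear function
\[
\sum_{j:\,D_j\subseteq C}y_j-\sum_{j:\,D_j\not\subseteq C}y_j
\]
equals $t>0$ on $C$ and $-t<0$ on $D\setminus C$. Thus $\E$ disentangles $D$.
\end{proof}

\begin{rmk}
Theorem 2 contains theorem 8 and lemma 8 of \citet{Huang2022b}. If $D$ lies in an affine subspace, a partition can be chosen within it, since a half-space of the subspace extends to one of $\R^m$. Then $F$ and $r$ do not depend on $m$, and equation \ref{eq:threshold} holds for all large $m$, which is theorem 8. In lemma 8, each category lies in an open convex polytope that avoids the other categories. The categories themselves are then the pieces, $n_e=K$, and $F$ is at most the total number of facets, whatever the cardinality of $D$.
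\end{rmk}

\noindent
\textbf{Example.} Let $D$ consist of the points $s=1,2,3,4$ on a coordinate axis of $\R^6$, with the linearly inseparable categories $\{1,4\}$ and $\{2,3\}$. Take the pieces $\{1\}$, $\{2,3\}$, $\{4\}$ and $t=s/5$. On $D$, equation \ref{eq:unit} reads
\begin{gather*}
y_1=\sigma\big(t-\sigma(s-1)\big),\qquad
y_2=\sigma\big(t-\sigma(2-s)-\sigma(s-3)\big),\\
y_3=\sigma\big(t-\sigma(4-s)\big).
\end{gather*}
The widths are $6>5>3$. The four codes are $\frac15\be_1$, $\frac25\be_2$, $\frac35\be_2$ and $\frac45\be_3$, and $y_1-y_2+y_3$ separates the categories.

\subsection{Comparison with Polytope Classifiers}
\citet{An2015} make disjoint pattern sets linearly separable by two layers while controlling distances, but do not require decreasing widths. \citet[lemmas 4 and 7]{An2017} reach separability through a decomposition into disjoint convex hulls and a one-layer separation lemma, whose layer sends a whole convex piece to one point. The polytope indicators of \citet[theorem 3.4]{Lee2024} are likewise constant on their polytopes.

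One could reach the main theorem by first proving such a classification theorem and then running a separate injective channel beside the classifier. Equation \ref{eq:code} replaces the two stages by one identity. The position of the nonzero coordinate records the piece, and its value records the point.

\subsection{Comparison with Interpolation}
\citet[theorem 1]{Zhang2017} project the data to a line, sort them, place a bias between consecutive points, and solve a triangular linear system. This realizes arbitrary target values with $|D|$ hidden units. If the targets are distinct and linearly separable codes, one obtains a short proof of the bare existence statement. However, that encoder needs $m>|D|$ even when the categories lie in a few simple polytopes, so it does not give the independence of cardinality in lemma 8 of \citet{Huang2022b}.

When nothing is known about the geometry of $D$, theorem 2 asks for $m\ge2|D|+2$. The factor $2$ is inessential. Number the points so that $t(\bx_1)<\dots<t(\bx_N)$, and use equation \ref{eq:unit} with $H_j$ consisting of the single half-space $\{t\le t(\bx_j)\}$. Then $\E(\bx_i)=t(\bx_i)(\be_i+\dots+\be_N)$. The differences $y_j-y_{j-1}$, with $y_0=0$, form the vector $t(\bx_i)\be_i$, so part 2 applies to them, and $m\ge|D|+2$ suffices.

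\section{Architecture of the Encoder}
Nothing in this section is needed for theorem 2.

\subsection{Prescribed Widths}
\begin{cl}
Given a polyhedral partition of $D$, every architecture of equation \ref{eq:arch} with $n_1>F$, $n_2\ge r$ and $n_e\ge2$ has parameters for which it is bijective on $D$ and disentangles $D$.
\end{cl}
\begin{proof}
Extra output coordinates harm neither property, so the construction of theorem 2 settles the case $d=1$. Let $d\ge2$. Choose distinct unit vectors $\bv_1,\dots,\bv_K\in\R^2$ with nonnegative entries, and $\gamma\in(0,1)$ with $\bv_k^T\bv_l\le\gamma$ for all $k\ne l$. Replace $t$ by $\gamma+(1-\gamma)t$, so that $\gamma<t<1$ on $D$, and build the first two layers as before.

Define $k(j)$ by $D_j\subseteq C_{k(j)}$. Let two units of the third layer compute the nonnegative vector $\bz=\sum_j y_j\bv_{k(j)}$, and let the later layers copy it. By equation \ref{eq:code}, $\bz=t(\bx)\bv_k$ for $\bx\in C_k$. The length of $\bz$ is $t(\bx)$, which determines $\bx$. The function $\bv_k^T\bz-\gamma$ equals $t-\gamma>0$ on $C_k$, and is at most $t\gamma-\gamma<0$ on the other categories.
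\end{proof}

\begin{rmk}
For $K\ge3$, the value $n_e=2$ is the least possible. On a line, a category separated from all the others must contain the largest or the smallest code, and at most two categories can do so.
\end{rmk}

\subsection{Input Dimensionality}
The embedding condition played no part above. When it does hold, the half-spaces can be spread over several layers, which lowers the requirement on $m$ if they are numerous.

\begin{prp}
Suppose that $D$ lies in an $n$-dimensional affine subspace and has a polyhedral partition with $|H_j|\le f$ for all $j$, where $f\ge1$. If $m\ge n+2r+f$, then some encoder with $f$ hidden layers and $n_e=r$ is bijective on $D$ and disentangles $D$.
\end{prp}
\begin{proof}
List the functions $h_A$ for $A\in H_j$ as $h_{j1},\dots,h_{jf}$, filling the list with zero functions if necessary. Choose $n$ affine coordinates of the subspace that are positive on $D$, and extend them affinely to $\R^m$. On $D$, the functions $t$ and $h_{ji}$ are affine in these coordinates. Give the $i$th hidden layer $n+2r+f-i$ units, and let $n+2r$ of them output, on $D$, the $n$ coordinates and the quantities
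\[
u_{ji}=\sigma(h_{ji}),\qquad g_{ji}=\sum_{k<i}u_{jk},\qquad j=1,\dots,r.
\]
Each can be computed from the previous layer, since $g_{j1}=0$ and $g_{j,i+1}=\sigma(g_{ji}+u_{ji})$. The encoding units $y_j=\sigma(t-g_{jf}-u_{jf})$ agree on $D$ with equation \ref{eq:unit}, and the widths satisfy equation \ref{eq:arch}.
\end{proof}

The last result shows that no threshold depending only on $n$ and $K$ can work, even for $n=1$ and $K=2$. It uses the familiar count of the linear pieces of a ReLU network along a line; see, for example, \citet{Telgarsky2015}.

\begin{prp}
Let $D\subset\R^m$ lie on a line, with two categories alternating along it. If an encoder disentangles $D$, then $|D|\le2\cdot m!$.
\end{prp}
\begin{proof}
On an interval of the line where the previous layer is affine, a layer with $n_i$ units creates at most $n_i$ breakpoints. So the line is a union of at most $\prod_{i=1}^{d+1}(n_i+1)$ intervals on which $\E$ is affine. The factors are distinct positive integers not exceeding $m$, so the product is at most $m!$. If $|D|>2\cdot m!$, one interval contains three consecutive points of $D$. A separating function composed with $\E$ is affine on that interval and has alternating signs at the three points, which is impossible.
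\end{proof}

\section{Discussion}
In equation \ref{eq:unit}, the two properties of an encoder come from the two parts of the same ReLU. The zero part discards the points outside a convex piece, and the linear part keeps the points inside it apart. Recursion and the transmission of whole subspaces are not required for either.

We do not claim that the sufficient input dimensionalities above are optimal, and proposition 2 leaves a wide gap below them. Like the original theorem, our results concern the existence of parameters for a finite data set, and do not say which encoder a training algorithm will find.

\end{document}
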